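# Which Risks Can Be Controlled While Learning? Minimax Realized Regret in Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds in risk-sensitive Reinforcement Learning (RL) score each episode's policy separately. We ask when a learner can control the risk of the returns it actually produces over $K$ episodes. We determine the answer for every objective that is Lipschitz in the Wasserstein distance, in tabular MDPs with $S$ states and $A$ actions.

For a non-constant objective that is quasi-concave under mixing of distributions, the minimax realized regret is $\sqrt{SAK}$, up to horizon and logarithmic factors. For every objective that is not quasi-concave, it is $(SA)^{1/3}K^{2/3}$ when $K$ is known and $K/(\log K\cdot\log\log K\cdots)$ when $K$ is unknown. In bandits whose rewards may change, sublinear regret is possible exactly for monotone transforms of an expected utility.

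Among coherent risk measures, only expectiles admit $\sqrt K$ realized regret. For Conditional Value at Risk (CVaR) at level $\tau$, the minimax rate for large $K$ is $\widetilde\Theta((SA)^{1/3}(K/\tau)^{2/3})$. Every algorithm with near-minimax CVaR regret in the usual sense has worst-case realized regret $\widetilde\Omega(K)$.

## 1 Introduction

Risk-sensitive RL is meant for applications where bad outcomes matter during learning as well as after it. Its most studied objective is
$$\mathrm{CVaR}_\tau(X)=\max_{b}\{b-\tau^{-1}\mathbb E(b-X)^+\},$$
the mean of the worst $\tau$-fraction of returns. Wang, Kallus and Sun (2023) identified the minimax rate $\sqrt{SAK/\tau}$ for the sum of per-episode CVaR gaps, and Chen (2026) removed their continuity assumption. A stated motivation for this regret is safe exploration.

Suppose each episode is a patient. Safety then concerns the worst $\tau$-fraction of the $K$ patients treated, and per-episode regret does not control this quantity. For example, let $\tau\le 1/2$. One policy always returns $1/2$. Another returns $0$ with probability $\tau/2$ and $1$ otherwise. Both have CVaR $1/2$. A learner that alternates between them has zero regret, yet the CVaR of its returns tends to $3/8$.

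We study the **realized regret**, which applies the objective $\rho$ to the empirical distribution of the $K$ returns. Our main result is that every non-constant Lipschitz objective belongs to one of three classes. The table gives the worst-case dependence on $K$. Logarithms are omitted from the polynomial rates.

| Objective | Examples | $K$ known | $K$ unknown | Changing rewards (bandits) |
|---|---|---|---|---|
| Monotone transform of an expected utility | mean, entropic risk | $\sqrt K$ | $\sqrt K$ | $\sqrt K$ |
| Any other quasi-concave objective | expectiles | $\sqrt K$ | $\sqrt K$ | $K$ |
| Not quasi-concave | CVaR, mean–variance | $K^{2/3}$ | $K/\Gamma(K)$ | $K$ |

Here $\Gamma(K)=\log K\cdot\log\log K\cdots$ is the product of all iterated logarithms of $K$ that exceed one.

No exponent strictly between $1/2$ and $2/3$ occurs. In the last class the doubling trick fails, because a late change of policy spoils the distribution of the returns already collected.

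We also give horizon-free leading terms with matching lower bounds in two cases. For CVaR we determine the trade-off between the two notions of regret. For the expectile with parameter $\kappa$ we obtain realized regret $\widetilde O(\sqrt{SAK/\kappa})$. Thus the rate of Wang et al. (2023) is attainable for realized outcomes if CVaR is replaced by an expectile. No other Lipschitz coherent risk measure allows a $\sqrt K$ rate.

### 1.1 Related Literature

**Per-episode regret:** Besides the works above, this criterion is used by Bastani et al. (2022) for quantile-based objectives, Zhao et al. (2023) for low-rank MDPs, and Chen et al. (2024) for Lipschitz risk measures. Our value iteration follows Wang et al. (2023), who build on Bäuerle and Ott (2011) and Azar et al. (2017). Our variance analysis uses the monotone backup idea of Zhang et al. (2021).

**Risk of realized rewards:** The closest results are for mean–variance bandits. Sani et al. (2012) identified the cost of mixing arms and obtained $K^{2/3}$ by exploring and then committing. Vakili and Zhao (2016) proved a matching lower bound. Cassel et al. (2018) formulated general criteria of the empirical distribution, including CVaR, and proved instance-dependent bounds. To our knowledge, the classification of all objectives, the rate for unknown $K$, and the CVaR trade-off are new.

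**Global objectives:** Concave functions of average outcomes admit $\sqrt K$ regret in bandits and MDPs (Agrawal and Devanur, 2014; Cheung, 2019). Our tracking step adapts their primal–dual method, which descends from Blackwell (1956). Even-Dar et al. (2006) proved adversarial impossibility results for the Sharpe ratio and mean–variance. The form of our classification is inspired by partial monitoring (Bartók et al., 2014).

**Elicitability:** CVaR is not the minimizer of any expected loss (Gneiting, 2011), and expectiles are the only coherent risk measures that are (Weber, 2006; Ziegel, 2016; Delbaen et al., 2016). Section 6 shows that the same boundary governs learning.

## 2 Problem Setup

We use the model of Wang et al. (2023). The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. The transition kernel $P^\star$ is unknown and the reward distributions are known. Rewards are nonnegative and returns lie in $[0,1]$. A randomized history-dependent policy $\pi$ has return law $F^\pi$.

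We identify a law on $[0,1]$ with its CDF. Write $F[u]=\int u\,dF$, and let $\|F-G\|=\int_0^1|F-G|$ be the Wasserstein distance. An **objective** is a function $\rho$ on such laws with
$$|\rho(F)-\rho(G)|\le\Lambda\|F-G\|.$$
Larger values are better. For CVaR, $\Lambda=1/\tau$. We call $\rho$ **quasi-concave** if
$$\rho((1-t)F+tG)\ge\min\{\rho(F),\rho(G)\}\qquad\text{for all }F,G\text{ and }t\in[0,1].$$
This condition concerns mixtures of distributions. It differs from concavity in the random variable, which CVaR satisfies.

In episode $k$ the learner plays $\pi_k$ and receives return $R_k$. Let $\widehat F_K$ be the empirical law of $R_1,\dots,R_K$, and let $\rho^\star=\sup_\pi\rho(F^\pi)$. Define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(\rho^\star-\rho(F^{\pi_k})\big),\qquad \mathrm{Real}(K)=K\big(\rho^\star-\rho(\widehat F_K)\big).$$
For the mean, these agree in expectation. A learner that knows the MDP attains $\mathbb E\,\mathrm{Real}(K)\le\Lambda\sqrt K$, so any larger rate is a cost of learning. An **anytime** learner is not given $K$.

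**Notation:** Set $L_k=\log(2SAHk)$ and $L=L_K$. Formally, $\Gamma=1$ on $[1,e]$ and $\Gamma(x)=\log x\cdot\Gamma(\log x)$ for $x\ge e$. Positive constants $c,C$ are absolute unless stated otherwise, and may change between lines. The supremum $\sup_{\mathcal M}$ ranges over MDPs with the given $S,A,H$.

## 3 Lower Bounds

In this section $S\ge4$, $A\ge2$ and $H\ge\lceil\log_AS\rceil+2$.

**Theorem 1.** *For each objective $\rho$ there are $c,C$, depending only on $\rho$, such that the following hold for every learner and every $K\ge C$.*

*(a) If $\rho$ is non-constant and $SA\ge C$, then $\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge c\min\{K,\sqrt{SAK}\}$.*

*(b) If $\rho$ is not quasi-concave, then $\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge c\min\{K,(SA)^{1/3}K^{2/3}\}$.*

*Proof sketch.* If quasi-concavity fails, $\rho$ dips along some segment of laws. Almost every level is crossed with nonzero slope. This gives two laws of equal value for which mixing has a linear cost. Each exploratory episode then costs a constant, however close the two values are.

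**Theorem 2.** *If $\rho$ is not quasi-concave, there are $c,C$, depending only on $\rho$, with the following property. For every anytime learner and every integer $x\ge C$, some $K\in[x,e^x]$ satisfies*
$$\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge cK/\Gamma(K).$$

*Proof sketch.* A gap of $x^{-1/2}$ cannot be resolved by time $x$ and cannot be tolerated until time $e^x$. In between, the empirical law must pass through the dip. Randomization can spread this cost over time but cannot remove it.

For $\kappa\in(0,1]$, the **expectile** $\mathrm e_\kappa(F)$ is the unique $b$ with $F[\psi_b]=0$, where
$$\psi_b(x)=\kappa(x-b)^+-(b-x)^+.$$
The function $\psi_b$ is $1$-Lipschitz in $x$ and decreases in $b$ at rate at least $\kappa$, so $\Lambda=1/\kappa$. The set $\{\mathrm e_\kappa\ge b\}=\{F:F[\psi_b]\ge0\}$ is convex, so $\mathrm e_\kappa$ is quasi-concave.

**Theorem 3.** *(a) For $\mathrm{CVaR}_\tau$ with $\tau\le1/2$ and $K\ge C/\tau$, every learner has*
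$$\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge c\min\{K,(SA)^{1/3}(K/\tau)^{2/3}\}.$$
*If in addition $\sup_{\mathcal M}\mathbb E\,\mathrm{Regret}(K)\le R$ with $0<R\le cK$, then*
$$\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge c\min\Big\{K,\frac{SAK^2}{\tau^2R^2}\Big\}-C\sqrt{K/\tau}.\tag{1}$$

*(b) For $\mathrm e_\kappa$ with $SA\ge C$ and $K\ge C/\kappa$, every learner has $\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge c\min\{K,\sqrt{SAK/\kappa}\}$.*

For large $K$, substituting $R=\widetilde O(\tau^{-1}\sqrt{SAK})$ into (1) gives $\widetilde\Omega(K)$. This applies to CVaR-UCBVI and to every algorithm with a comparable per-episode guarantee.

## 4 Risk Sensitive MAB with Changing Rewards

Consider a multi-armed bandit (MAB) with $A\ge2$ arms. In round $k$, arm $a$ has an unknown reward law $\nu_k(a)$ on $[0,1]$, fixed before play. In this section the benchmark is $\rho^\star=\max_a\rho\big(\frac1K\sum_k\nu_k(a)\big)$.

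**Theorem 4.** *Suppose $\rho(F)=\varphi(F[u])$ for a continuous $u$ and a nondecreasing $\varphi$. Then some learner has $\mathbb E\,\mathrm{Real}(K)\le C\Lambda\sqrt{AK\log(AK)}$.*

*For every other objective, the minimax expected realized regret is at least $c_\rho K$ for all large $K$. This holds even when the reward laws change only once.*

*Proof sketch.* Before the change, the learner must choose between two laws without knowing what they will later be mixed with. Sublinear regret forces one of them to be preferable whatever comes later. This is the independence axiom of expected utility theory.

## 5 Risk Sensitive RL

### 5.1 Augmented MDP and Confidence Sets

Let $\mathcal U$ be the set of $1$-Lipschitz functions $u:[0,\infty)\to[0,1]$ that are constant on $[1,\infty)$. Augment the state with the accumulated reward $z$, and define
$$V^{\star,u}_{H+1}(s,z)=u(z),\qquad V^{\star,u}_h(s,z)=\max_a\mathbb E_r\big[P^\star(s,a)^\top V^{\star,u}_{h+1}(\cdot,z+r)\big].$$
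Here $r$ is the reward at $(s,a)$. By backward induction, $V^\star(u):=V_1^{\star,u}(s_1,0)=\max_\pi F^\pi[u]$.

Let $N_k(s,a)$ be the number of visits before episode $k$, or $1$ if there were none. Let $\widehat P_k$ be the empirical kernel, with arbitrary distributions at unvisited pairs. For a sufficiently large absolute constant $C_1$, set
$$\beta_k(s,a)=\min\{1,C_1\sqrt{L_k/N_k(s,a)}\}.$$
Define $V_k^\uparrow(u)$ and $V_k^\downarrow(u)$ by the same recursion with $\widehat P_k$, respectively adding and subtracting $\beta_k$, and clipping to $[0,1]$. Let $\pi_k^u$ be the greedy policy for $V_k^\uparrow(u)$. Our confidence set of return laws is
$$\mathcal C_k=\{F:\ F[u]\le V_k^\uparrow(u)\text{ for all }u\in\mathcal U\}.$$

### 5.2 Track-UCBVI and Commit-UCBVI

**Track-UCBVI.** Start with the function $w_1\equiv0$ on $[0,1]$. In episode $k$:

1. Choose a target $F_k\in\arg\max_{F\in\mathcal C_k}\rho(F)$, or any law if $\mathcal C_k$ is empty.
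2. Let $u_k\in\mathcal U$ have derivative $w_k$ on $[0,1]$ and minimum $0$. Play $\pi_k^{u_k}$.
3. Set $w_{k+1}(t)=\mathrm{clip}_{[-1,1]}\big(w_k(t)+(\mathbf 1\{R_k\le t\}-F_k(t))/\sqrt k\big)$.

The utility becomes steeper at thresholds below which too many returns have fallen.

**Commit-UCBVI$(N)$.** For $N$ episodes, play $\pi_k^u$ with $u\in\arg\max_{\mathcal U}(V_k^\uparrow-V_k^\downarrow)$, and record the target $F_k$ from step 1. Draw $j$ uniformly from $\{1,\dots,N\}$. Then run a fresh copy of Track-UCBVI with its target frozen at $F_j$.

**Unknown $K$.** Let $\Psi(x)=\int_1^x dt/(t\Gamma(t))$. Substitution gives $\Psi(e^x)=\Psi(x)+1$. Draw $U$ uniformly from $[0,1]$, and set $K_i=\lceil\Psi^{-1}((i+U)/2)\rceil$ for $i\ge0$. After episode $K_i$, start Commit-UCBVI$(K_i)$ afresh. Play arbitrarily before the first start.

### 5.3 Guarantees with the Hoeffding Bonus

**Theorem 5.** *If $\rho$ is quasi-concave, Track-UCBVI satisfies, for all $K$,*
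$$\mathbb E\,\mathrm{Real}(K)\le C\Lambda\big(\sqrt{SAHKL}+S^2AHL^2\big).$$

**Theorem 6.** *Let $\rho$ be any objective.*

*(a) Commit-UCBVI with a suitable $N$ satisfies*
$$\mathbb E\,\mathrm{Real}(K)\le C\Lambda L^2\big((SAH)^{1/3}K^{2/3}+S\sqrt{AHK}\big).$$

*(b) The anytime version satisfies $\mathbb E\,\mathrm{Real}(K)\le C\Lambda K/\Gamma(K)$ for all $K$ above a threshold depending only on $S,A,H$.*

*Proof sketch.* The class $\mathcal U$ has metric entropy $O(1/\varepsilon)$. Chaining therefore makes a single bonus valid for all utilities, with no factor $\sqrt S$. Step 3 keeps $\widehat F_K$ near the average target. Under quasi-concavity, an average of optimistic targets remains optimistic. Otherwise we freeze the target and change it only at the times $K_i$.

### 5.4 Sharp Bounds with a Bernstein Bonus

For CVaR and expectiles, a one-parameter family of terminal losses $\ell_b$, $b\in[0,1]$, suffices. Fix $\gamma\in(0,1]$ and set $\eta_k=\frac1{64}\min\{1,\sqrt{SA/(\gamma k)}\}$. Starting from $J^\downarrow_{H+1}(s,z)=\ell_b(z)$, define
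$$J_h^\downarrow(s,z)=\min_a\Big(\mathbb E_r\big[\widehat P_kf_r-\eta_k\mathrm{Var}_{\widehat P_k}f_r\big]-\frac{C_1L_k}{\eta_kN_k}\Big)^+,\qquad f_r=J^\downarrow_{h+1}(\cdot,z+r),\tag{2}$$
where $\widehat P_k$ and $N_k$ are evaluated at $(s,a)$. Write $J_k^\downarrow(b)$ for the initial value. In episode $k$, play greedily for $\ell_{b_k}$, with the following choices.

- **Expectile:** $\gamma=\kappa$, $\ell_b(x)=(\kappa-\psi_b(x\wedge1))/2$, and $b_k=\max\{b:J_k^\downarrow(b)\le\kappa/2\}$.
- **CVaR:** $\gamma=\tau$, $\ell_b(x)=(b-x)^+$, and $b_k\in\arg\max_b\{b-J_k^\downarrow(b)/\tau\}$. After $N$ episodes, draw one of the $N$ policies uniformly and use it from then on.

**Theorem 7.** *Let $D=SA(S+H)$.*

*(a) For $\mathrm e_\kappa$ and all $K$, $\mathbb E\,\mathrm{Real}(K)\le CL^2\big(\sqrt{SAK/\kappa}+D/\kappa\big)$.*

*(b) For $\mathrm{CVaR}_\tau$ and $N\le K$, put $B_N=CKL^2\big(\sqrt{SA/(\tau N)}+D/(\tau N)\big)$. Then*
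$$\mathbb E\,\mathrm{Regret}(K)\le B_N,\qquad \mathbb E\,\mathrm{Real}(K)\le B_N+2N/\tau.$$

Take $N=\min\{K,\lceil(SA\tau)^{1/3}K^{2/3}+\sqrt{DK}\rceil\}$. The realized CVaR regret is then
$$\widetilde O\big((SA)^{1/3}(K/\tau)^{2/3}+\sqrt{DK}/\tau\big).$$
Both leading terms match Theorem 3. For $N\ge SA(S+H)^2/\tau$ we also have $N/\tau=\widetilde O(SAK^2/(\tau^2B_N^2))$, which matches the trade-off (1).

## 6 Consequences for Coherent Risk Measures

Call $\rho$ **coherent** if it is the restriction of a law-invariant functional on bounded random variables that is monotone, concave, positively homogeneous and satisfies $\rho(X+b)=\rho(X)+b$.

**Theorem 8.** *A coherent objective is quasi-concave if and only if it is an expectile. It has the expected utility form of Theorem 4 if and only if it is the mean.*

This is a one-sided form of the characterization of Delbaen et al. (2016), and Appendix E gives a direct proof. It places every Lipschitz coherent objective other than an expectile in the last row of the table.

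For expectiles, per-episode regret does imply realized safety, in any stationary environment. Shift each law $F^{\pi_k}$ upward by its gap. The shifted laws have expectile $\rho^\star$, and hence so does their average. Lipschitz continuity then gives
$$\mathbb E\,\mathrm{Real}(K)\le\kappa^{-1}\big(\mathbb E\,\mathrm{Regret}(K)+\sqrt K\big).$$

## 7 Concluding Remarks

The cost of controlling risk during learning is determined by how the objective responds to mixing. Quasi-concavity is necessary and sufficient for $\sqrt K$ realized regret in a fixed environment. The expected utility form is necessary and sufficient when bandit rewards may change.

Some gaps remain. Theorems 5 and 6(a) have horizon factors absent from the lower bounds, and we have not optimized lower-order terms. We make no computational claim for general $\rho$. Non-Lipschitz objectives, such as quantiles, lie outside the classification.

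# Appendices

## A Proofs for Lower Bounds

### A.1 The hard instances

Arrange $S-3$ states as a breadth-first $A$-ary tree with deterministic transitions and zero rewards. This leaves $n+1$ unused state–action pairs, where $n=(S-3)(A-1)\ge SA/8$. Call them arms $0,\dots,n$.

An arm leads randomly to one of the three remaining states. One is an absorbing state with zero reward. Each of the other two pays a reward from a fixed known law and then moves to the absorbing state. The achievable return laws are exactly the mixtures of the arms' laws.

Fix $\lambda\ge1$ and $c_0\in(0,1/4]$. For each $\varepsilon\in(0,c_0]$ we will specify three transition vectors, with return laws $G_0,G_-,G_+$. In $\mathcal M_0$, arm $0$ has law $G_0$ and all other arms have law $G_-$. For $i\ge1$, $\mathcal M_i$ changes arm $i$ to $G_+$. The *gap* of a law $F$ is $\rho^\star-\rho(F)$. Consider the following conditions, where $p$ is the total weight a mixture puts on arms $1,\dots,n$.

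- **(H1)** The KL divergence from the transition vector of $G_-$ to that of $G_+$ is at most $\varepsilon^2/(c_0\lambda)$.
- **(H2)** Each of the three laws satisfies $\Lambda\sqrt{G(x)(1-G(x))}\le\sqrt\lambda/c_0$ for all $x$.
- **(H3)** In $\mathcal M_0$, every mixture has gap at least $c_0(\min\{\lambda p,1-p\}+\varepsilon p)$.
- **(H4)** In $\mathcal M_i$, every mixture has gap at least $c_0\varepsilon(3/4-p)$.

Let $\bar F_K$ be the average law of the arms pulled, and let $g_K\ge0$ be its gap. For each $x$, $K(\widehat F_K(x)-\bar F_K(x))$ is a sum of martingale differences. Bounding its variance by (H2) and integrating over $x$ gives
$$\mathbb E\,\mathrm{Real}(K)\ge K\,\mathbb Eg_K-\sqrt{\lambda K}/c_0.\tag{3}$$

**Lemma 9.** *Assume (H1)–(H4). There are $c,C$, depending only on $c_0$, such that for $K\ge C\lambda$,*
$$\sup_{\mathcal M}\mathbb E\,\mathrm{Real}(K)\ge c\min\{K,(n\lambda^2K^2)^{1/3}\}.$$
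*If also $\sup_{\mathcal M}\mathbb E\,\mathrm{Regret}(K)\le R$ with $0<R\le cK$, then the left side is at least $c\min\{K,n\lambda^2K^2/R^2\}-C\sqrt{\lambda K}$.*

*Proof.* Let $T$ count the pulls of arms $1,\dots,n$, and set $m=\min\{K/4,\,c_0\lambda n/(32\varepsilon^2)\}$. Stop the experiment when the learner selects such an arm for the $(\lfloor m\rfloor+1)$-th time, before the outcome is drawn. The stopped experiment determines whether $T>m$.

In the stopped experiment under $\mathcal M_0$, some arm $i\ge1$ has at most $m/n$ expected observations. By the chain rule and (H1), the divergence between the stopped laws under $\mathcal M_0$ and $\mathcal M_i$ is at most $1/32$. Pinsker's inequality gives $\mathbb P_i(T>m)\le\mathbb P_0(T>m)+1/8$.

*Case 1: $\mathbb P_0(T>m)<1/8$.* Then $\mathbb E_iT\le m+K/4\le K/2$. By (H4), both $K\mathbb E_ig_K$ and $\mathbb E_i\mathrm{Regret}(K)$ are at least $c_0\varepsilon K/4$.

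*Case 2: $\mathbb P_0(T>m)\ge1/8$.* By (H3), in $\mathcal M_0$,
$$Kg_K\ge c_0\min\{\lambda m,K/2\}\ \text{ if }m<T\le K/2,\qquad Kg_K\ge c_0\varepsilon K/2\ \text{ if }T>K/2.$$

For the first claim, take $\varepsilon=\min\{c_0,(n\lambda^2/K)^{1/3}\}$. Then $\lambda m\ge c_0\varepsilon K/32$, so either case gives $K\mathbb Eg_K\ge c\varepsilon K$. For $K\ge C\lambda$ this dominates the last term of (3).

For the second claim, take $\varepsilon=32R/(c_0K)$. Case 1 would give expected regret at least $8R$, so Case 2 holds. By (H3), $c_0\varepsilon\mathbb E_0T\le R$, and hence $\mathbb P_0(T>K/2)\le1/16$. Therefore $\mathbb P_0(m<T\le K/2)\ge1/16$. Now apply (3). ∎

### A.2 Proof of Theorem 1(b)

Choose laws $F,G$ for which $f(t)=\rho((1-t)F+tG)$ satisfies $f(s)<\min\{f(0),f(1)\}$ at some $s$. Let $Z$ be the set where $f'$ is zero or undefined. Since $f$ is Lipschitz, it is differentiable almost everywhere and maps null sets to null sets. The image of $\{f'=0\}$ is also null. So $f(Z)$ is null.

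Pick $v\notin f(Z)$ with $f(s)<v<\min\{f(0),f(1)\}$. Let $t_0<s<t_1$ be the nearest points on either side of $s$ at which $f=v$. Both lie in $(0,1)$. We have $f<v$ between them, and $f'(t_0)<0<f'(t_1)$. Hence, for some $c'>0$ and all small $\varepsilon$,
$$v-f(t)\ge c'\min\{t-t_0,t_1-t\}\ \text{ on }[t_0,t_1],\qquad f(t_1+\varepsilon)\ge v+c'\varepsilon.\tag{4}$$

Give the two paying states the laws $F$ and $G$. Let $G_0,G_-,G_+$ be the mixtures with parameters $t_0$, $t_1-\varepsilon$, $t_1+\varepsilon$. Take $\lambda=1$, put $d=t_1-t_0$, and choose $c_0\le d/4$ sufficiently small.

Condition (H1) holds because $t_1$ is interior, and (H2) is immediate. In $\mathcal M_0$, a mixture has parameter $t=t_0+p(d-\varepsilon)$. Thus $t-t_0\ge pd/2$ and $t_1-t=(1-p)d+p\varepsilon$, and (4) gives (H3). In $\mathcal M_i$, a mixture with $p\le3/4$ has parameter in $[t_0,t_1]$, while $\rho^\star\ge v+c'\varepsilon$. This gives (H4). Apply Lemma 9. ∎

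### A.3 Proof of Theorem 2

Constants here depend on $\rho$. Use $\mathcal M_0$ and $\mathcal M_1$ from A.2, with $\varepsilon=\sqrt{c_0/(32x)}$. Let $p_k$ be the fraction of the first $k$ pulls that avoid arm $0$. Put $q_k=p_k$ in $\mathcal M_1$ and $q_k=1-p_k$ in $\mathcal M_0$.

The laws of the first $x$ episodes under the two models are within total variation $1/8$. Hence $\mathbb P(q_x\le1/2)\ge7/16$ in one of them. Fix that model.

By (H3) or (H4), $g_k\ge c\varepsilon$ whenever $q_k\le2/3$. If $q_k\in[1/3,2/3]$, the mixture parameter lies in $[t_0+d/4,\,t_1-d/6]$, so (4) gives $g_k\ge c$.

On the event $q_x\le1/2$, we claim that $\sum_{x\le k\le e^x}g_k/k\ge c$.

- If $q_k\le2/3$ throughout, the sum is at least $c\varepsilon x/2$, which grows with $x$.
- Otherwise, let $k_2\ge x$ be the first time with $q_k>2/3$. Let $k_1\in[x,k_2)$ be the last earlier time with $q_k\le1/2$. The count $k(1-q_k)$ is nondecreasing, so $k_1/2<k_2/3$. For large $x$, this gives $\sum_{k_1<k<k_2}1/k\ge1/3$. On this range $g_k\ge c$.

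This proves the claim. By (3),
$$\sum_{x\le k\le e^x}\frac{\mathbb E\,\mathrm{Real}(k)}{k^2}\ge c-Cx^{-1/2}.$$
On the other hand,
$$\sum_{x\le k\le e^x}\frac1{k\Gamma(k)}\le\frac1x+\Psi(e^x)-\Psi(x)\le2.$$
Comparing the sums term by term proves the theorem. ∎

### A.4 Proof of Theorem 3(a)

Let the paying states give rewards $1$ and $3/4$. Under $G_0$, the return is $0$ with probability $\tau/2$ and $1$ otherwise. Under $G_\mp$, it is $0$ with probability $\tau(1\pm\varepsilon)/3$ and $3/4$ otherwise. The CVaRs are $1/2$ and $1/2\mp\varepsilon/4$. Take $\lambda=1/\tau$ and $c_0=1/8$.

The inequality $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ bounds the divergence by $4\tau\varepsilon^2$, which gives (H1). Every CDF value is at most $\tau/2$ or equal to $1$, which gives (H2).

For a mixture in $\mathcal M_0$, the maximum defining CVaR is attained at an atom. The values at $b=0$, $3/4$ and $1$ are
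$$0,\qquad\frac12-\frac{1-p}8-\frac{p\varepsilon}4,\qquad\frac12-\frac{p(1-\tau)}{4\tau}-\frac{p\varepsilon}4.$$
This gives (H3). Finally, CVaR is convex in the law, so a mixture in $\mathcal M_i$ has gap at least $(1-p)\varepsilon/4$. This gives (H4). Apply Lemma 9. ∎

### A.5 Proofs of Theorems 1(a) and 3(b)

Take $G_0=G_-$. Suppose that (H1) and (H2) hold. Suppose also that in $\mathcal M_i$, every mixture with weight at most $1/2$ on arm $i$ has gap at least $c_0\varepsilon$.

Set $\varepsilon=\min\{c_0,\sqrt{c_0\lambda n/(32K)}\}$. Some arm $i\ge1$ has at most $K/n$ expected pulls in $\mathcal M_0$. By Markov's and Pinsker's inequalities, in $\mathcal M_i$ it is pulled more than $K/2$ times with probability at most $2/n+1/8$. For $n\ge C$ and $K\ge C\lambda$, (3) therefore gives
$$\mathbb E_i\mathrm{Real}(K)\ge c_0\varepsilon K/2-\sqrt{\lambda K}/c_0\ge c\min\{K,\sqrt{\lambda nK}\}.$$

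For non-constant $\rho$, choose a segment of laws on which $f$ is non-constant. After possibly reversing it, $f'(t_1)>0$ at some interior point. The parameters $t_1\pm\varepsilon$ satisfy the suppositions with $\lambda=1$ and $c_0$ small.

For $\mathrm e_\kappa$, use Bernoulli returns with probability $q=\kappa(1\pm\varepsilon)/3$ of zero. The expectile is $\kappa(1-q)/(q+\kappa(1-q))$, whose derivative is at most $-1/(4\kappa)$ for $q\le\kappa$. So the gap is at least $\varepsilon/12$. The divergence is at most $4\kappa\varepsilon^2$. The suppositions hold with $\lambda=1/\kappa$ and $c_0=1/12$. ∎

## B Proof of Theorem 4

**Upper bound.** If $u$ is constant there is nothing to prove. Otherwise normalize its range to $[0,1]$, with $u(x_0)=0$ and $u(x_1)=1$. Then $\varphi(s)=\rho((1-s)\delta_{x_0}+s\delta_{x_1})$ is $\Lambda$-Lipschitz, so
$$\mathrm{Real}(K)\le\Lambda\Big(\max_a\sum_k\nu_k(a)[u]-\sum_ku(R_k)\Big)^+.$$
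Run EXP3.P on the rewards $u(R_k)$. With probability $1-1/K$, its regret against the best arm's realized rewards is $O(\sqrt{AK\log(AK)})$ (Auer et al., 2002). Hoeffding's inequality replaces these realized rewards by their means at a cost of the same order.

**Lower bound.** Suppose the minimax regret is at most $o(K)$ along a subsequence. Write $G\succeq F$ if
$$\rho(\theta G+(1-\theta)Z)\ge\rho(\theta F+(1-\theta)Z)\qquad\text{for all }\theta\in[0,1]\text{ and all laws }Z.$$
This relation appears in Cerreia-Vioglio et al. (2015). It is transitive, weakly closed, and preserved by mixing both sides with a common law. We show that it is complete.

Fix $F,G$ and $\alpha\in(0,1)$. For the first $\lceil\alpha K\rceil$ rounds, give one arm the law $F$ and all others the law $G$. Afterwards give every arm the law $Z$. The fraction $T_K$ of first-phase pulls with law $G$ has a distribution that does not depend on $Z$. Pass to a further subsequence on which $T_K$ converges in law to some $T$. Martingale fluctuations vanish in the limit, so for every $Z$,
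$$\mathbb E\,\rho\big(\alpha((1-T)F+TG)+(1-\alpha)Z\big)\ge\max_{Q\in\{F,G\}}\rho(\alpha Q+(1-\alpha)Z).\tag{5}$$

At least one of $\mathbb P(T>0)$ and $\mathbb P(T<1)$ is positive. By the symmetry of (5), we may assume the former holds for a sequence $\alpha\to0$.

Fix $\theta>0$ and a law $Z'$. Put $f(s)=\rho((\theta-s)F+sG+(1-\theta)Z')$ on $[0,\theta]$. For $s\le\theta-\alpha$, this law has the form $\alpha F+(1-\alpha)Z$. Hence (5) gives $f(s)\le\mathbb Ef(s+\alpha T)$.

The largest maximizer of $f$ must then exceed $\theta-\alpha$. Therefore $f(\theta)\ge f(0)-\Lambda\alpha$. Letting $\alpha\to0$ shows that $G\succeq F$.

A complete, transitive, weakly closed relation on laws on $[0,1]$, whose indifference is preserved by common mixing, is represented by $F\mapsto F[u]$ for a continuous $u$ (Grandmont, 1972). Taking $\theta=1$ shows that $G[u]\ge F[u]$ implies $\rho(G)\ge\rho(F)$. So $\rho$ has the stated form. ∎

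## C Proofs for the Hoeffding Bonus

### C.1 Concentration and counting

At a pair $(s,a)$, abbreviate $P=P^\star(s,a)$, $\widehat P=\widehat P_k(s,a)$ and $n=N_k(s,a)$.

**Lemma 10.** *There is an event $\mathcal G_k$, determined before episode $k$ and of probability at least $1-k^{-2}$, on which for all $s,a,s',h,z$ and $u\in\mathcal U$,*
$$|\widehat P(s')-P(s')|\le C\big(\sqrt{P(s')L_k/n}+L_k/n\big),\tag{6}$$
$$|(\widehat P-P)V_h^{\star,u}(\cdot,z)|\le\beta_k(s,a).\tag{7}$$

*Proof.* Draw an i.i.d. sequence of next states for each pair in advance, and fix a sample size $n\le Hk$. Inequality (6) is Bernstein's.

For (7), note that $V_h^{\star,u}(\cdot,z)=V_h^{\star,u(z+\cdot)}(\cdot,0)$ and $u(z+\cdot)\in\mathcal U$. So it suffices to treat $z=0$. The map $u\mapsto V_h^{\star,u}(\cdot,0)$ is $1$-Lipschitz in the supremum norm, and $\mathcal U$ has an $\varepsilon$-net of log-size $C/\varepsilon$. Dudley's entropy integral gives
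$$\mathbb E\sup_u|(\widehat P-P)V_h^{\star,u}(\cdot,0)|\le\frac C{\sqrt n}\int_0^1\varepsilon^{-1/2}\,d\varepsilon\le\frac C{\sqrt n}.$$
The bounded differences inequality and a union bound over $s,a,s',h,n$ finish the proof. Both inequalities are trivial at unvisited pairs. ∎

For each pair, at most $2H$ visits occur in episodes that begin with fewer than $H$ earlier visits to it. At every other visit, $N_k$ is at least half the running count. Summing over the pairs visited in $K$ episodes, we get for any $y\ge0$
$$\sum_{k,h}\min\{1,y/N_k\}\le C(SAH+ySAL),\qquad\sum_{k,h}\min\{1,\sqrt{y/N_k}\}\le C(SAH+\sqrt{ySAHK}).\tag{8}$$

### C.2 Widths and tracking

Write $\mathcal E(K)=\sqrt{SAHKL_K}+S^2AHL_K^2$.

**Lemma 11.** *On $\mathcal G_k$ we have $V_k^\downarrow(u)\le V^\star(u)\le V_k^\uparrow(u)$ for all $u\in\mathcal U$. Suppose $\pi_k=\pi_k^{u_k}$, where $u_k$ is chosen from past data. For either $W_k=V_k^\downarrow(u_k)$ or $W_k=F^{\pi_k}[u_k]$,*
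$$\mathbb E\sum_{k\le K}\mathbf 1_{\mathcal G_k}\big(V_k^\uparrow(u_k)-W_k\big)\le C\mathcal E(K).$$

*Proof.* Backward induction with (7) gives the first claim at every augmented state.

Let $W_h$ be the value function corresponding to $W_k$, so that $W_h\le V_h^\star\le V_h^\uparrow$. By (6), every $f$ with values in $[0,1]$ satisfies
$$\widehat Pf\le(1+1/H)Pf+\xi_k,\qquad\xi_k=\min\{1,CSHL_k/n\}.$$

Evaluate at the greedy action, and suppress $\mathbb E_r$ and the index $h+1$. For the first choice of $W$,
$$V_h^\uparrow-W_h\le2\beta_k+\widehat P(V^\uparrow-W).$$
For the second choice,
$$V_h^\uparrow-W_h\le\beta_k+(\widehat P-P)V^\star+\widehat P(V^\uparrow-V^\star)+P(V^\star-W).$$
In both cases,
$$V_h^\uparrow-W_h\le2\beta_k+\xi_k+(1+1/H)P(V^\uparrow-W).$$
Unroll along $\pi_k$, use $(1+1/H)^H\le e$, and apply (8). ∎

**Lemma 12.** *For arbitrary targets $F_k$, the update of $w_k$ ensures*
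$$K\Big\|\widehat F_K-\frac1K\sum_kF_k\Big\|\le\sum_k\big(F_k[u_k]-u_k(R_k)\big)+3\sqrt K.$$

*Proof.* Put $d_k(t)=\mathbf 1\{R_k\le t\}-F_k(t)\in[-1,1]$. For each $t$, the update is projected gradient ascent on $[-1,1]$ with steps $k^{-1/2}$. Its regret bound (Zinkevich, 2003) is
$$\Big|\sum_kd_k(t)\Big|\le\sum_kw_k(t)d_k(t)+3\sqrt K.$$
Integrate over $t$. Integration by parts gives $\int w_kd_k=F_k[u_k]-u_k(R_k)$. ∎

### C.3 Proof of Theorem 5

By compactness, some limit $F^\star$ of achievable laws has $\rho(F^\star)=\rho^\star$. It satisfies $F^\star[u]\le V^\star(u)$ for all $u$. On $\mathcal G_k$ it therefore belongs to $\mathcal C_k$. Consequently $\rho(F_k)\ge\rho^\star$ and $F_k[u_k]\le V_k^\uparrow(u_k)$ on $\mathcal G_k$.

In the average target, replace $F_k$ by $F^\star$ whenever $\mathcal G_k$ fails. By quasi-concavity, the resulting law has value at least $\rho^\star$. Hence
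$$\mathrm{Real}(K)\le\Lambda\Big(\sum_k\mathbf 1_{\mathcal G_k^c}+K\Big\|\widehat F_K-\frac1K\sum_kF_k\Big\|\Big).$$
Take expectations and apply Lemmas 10–12. ∎

### C.4 Proof of Theorem 6

Suppose Commit-UCBVI$(N)$ starts after $M$ arbitrary episodes. We claim that for every $K\ge M$,
$$\mathbb E\,\mathrm{Real}(K)\le C\Lambda\big(M+N+K\mathcal E(N)/N+\mathcal E(K)\big).\tag{9}$$
This is trivial if $K\le M+N$, since $\mathrm{Real}(K)\le\Lambda K$.

Otherwise, let $\omega=\sup_u(F_j[u]-V^\star(u))^+$. On $\mathcal G_j$ we have $\rho(F_j)\ge\rho^\star$ and $\omega\le\max_u(V_j^\uparrow(u)-V_j^\downarrow(u))$. Since $j$ is uniform, $\mathbb P(\mathcal G_j^c)\le2/N$. Lemma 11 then gives $\mathbb E\omega\le C\mathcal E(N)/N$.

In the tracking phase, $F_j[u_k]\le V_k^\uparrow(u_k)+\omega$ on the good events of the fresh copy. Lemmas 11 and 12 give
$$K\,\mathbb E\|\widehat F_K-F_j\|\le M+N+K\,\mathbb E\omega+C\mathcal E(K).$$
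This proves (9).

**Part (a).** Take $M=0$ and $N=\lceil(SAH)^{1/3}K^{2/3}+S\sqrt{AHK}\rceil$. If $N\ge K$, use $\mathrm{Real}(K)\le\Lambda K$. Otherwise substitute into (9).

**Part (b).** Let $X$ be the largest of the points $\Psi^{-1}((i+U)/2)$ that does not exceed $K$. For $K\ge e$, $\Psi(X)$ is uniform on $(\Psi(K)-\frac12,\Psi(K)]$. Conditionally on $U$, apply (9) with $M=N=\lceil X\rceil$.

*The estimation term.* Since $\Psi'(t)\le1/t$, for large $y$,
$$\Psi(y^5)-\Psi(y)=\Psi(\log\log y+\log5)-\Psi(\log\log y)\le\tfrac12.$$
We have $\Psi(X)\ge\Psi(\log K)+\frac12$, so $X\ge(\log K)^5$ for large $K$. Induction gives $\Gamma(y)\le y$, and hence $\Gamma(K)\le(\log K)^2$. For $K$ large in terms of $S,A,H$, it follows that
$$\mathcal E(N)/N\le N^{-2/5}\le1/\Gamma(K),\qquad\mathcal E(K)\le K/\Gamma(K).$$

*The restart term.* The density of $X$ on its support is $2\Psi'$, so $\mathbb EX\le2\int_1^Kdt/\Gamma(t)$. Almost everywhere,
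$$\frac{d\log\Gamma(t)}{d\log t}=\frac1{\log t}+\frac1{\log t\,\log\log t}+\cdots\le\frac{\Psi(t)}{\log t},$$
because the sum has at most $\Psi(t)$ terms. This is at most $1/2$ beyond some absolute $t_*$. So $\Gamma(t)\ge\Gamma(K)\sqrt{t/K}$ on $[t_*,K]$, which gives $\mathbb EX\le CK/\Gamma(K)$. ∎

## D Proofs for the Bernstein Bonus

Both loss families take values in $[0,1]$, are $1$-Lipschitz in $b$ and in $x$, and are constant for $x\ge1$. Let $J_h^\star$ be the minimal expected terminal loss. It inherits these properties in $(b,z)$.

Apply Bernstein's inequality and its empirical version (Maurer and Pontil, 2009) on a $1/(Hk)$-net of $(b,z)\in[0,1]^2$. After adjusting constants, we may require on $\mathcal G_k$ that every $f^\star=J_h^\star(\cdot,z)$ satisfies
$$|(\widehat P-P)f^\star|\le\eta_k\min\{\mathrm{Var}_Pf^\star,\mathrm{Var}_{\widehat P}f^\star\}+\frac{C_1L_k}{\eta_kn}.\tag{10}$$
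Here the square-root term has been split by the AM–GM inequality.

**Lemma 13.** *On $\mathcal G_k$ we have $J^\downarrow\le J^\star$. Suppose $J_k^\downarrow(b_k)\le\gamma$ for all $k$, and put $\Delta_k=\mathbf 1_{\mathcal G_k}\big(F^{\pi_k}[\ell_{b_k}]-J_k^\downarrow(b_k)\big)\ge0$. Then*
$$\mathbb E\sum_{k\le K}\Delta_k\le CL^2\big(\sqrt{\gamma SAK}+D\big).$$

*Proof.* For $\eta\le1/2$, the map $f\mapsto\widehat Pf-\eta\mathrm{Var}_{\widehat P}f$ is nondecreasing on $[0,1]^S$. Indeed, its partial derivatives are $\widehat P(s')(1-2\eta(f(s')-\widehat Pf))\ge0$. Backward induction with (10) gives $J^\downarrow\le J^\star$.

Fix an episode in which $\mathcal G_k$ holds, and write $\eta=\eta_k$. By (6), centering and Cauchy–Schwarz, every $g\in[0,1]^S$ satisfies
$$|(\widehat P-P)g|\le\tfrac1{16}\mathrm{Var}_Pg+CSL/n,\qquad\mathrm{Var}_{\widehat P}g\le2\mathrm{Var}_Pg+CSL/n.\tag{11}$$

Along the trajectory, let $X_h=J_h^\downarrow(s_h,z_h)$ and $Y_h=J_h^\star(s_h,z_h)-X_h$. Let $\mathbb E_h$ and $\mathrm{Var}_h$ condition on the history through $a_h$. Define
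$$e_h=\mathbb E_hX_{h+1}-X_h,\qquad Q=\mathbb E\sum_he_h^+,$$
where the expectation is over this episode. By telescoping, $\Delta_k=\mathbb E\sum_he_h\ge0$. Thus $\Delta_k\le Q$ and $\mathbb E\sum_he_h^-\le Q$.

By (2),
$$e_h\le\mathbb E_r\big[\eta\mathrm{Var}_{\widehat P}f_r+(P-\widehat P)f_r\big]+C_1L/(\eta n).$$
Write $f_r=f_r^\star-(f_r^\star-f_r)$, where $f_r^\star=J^\star_{h+1}(\cdot,z_h+r)$. Apply (10) to $f_r^\star$, and (11) to the other terms. Also use $\mathrm{Var}_Pf_r^\star\le2\mathrm{Var}_Pf_r+2\mathrm{Var}_P(f_r^\star-f_r)$. The average of a variance given $r$ is at most the total variance, and $e_h\le1$. Therefore
$$e_h^+\le4\eta\,\mathrm{Var}_hX_{h+1}+\tfrac18\mathrm{Var}_hY_{h+1}+\zeta_h,\qquad\zeta_h=\min\{1,C(\eta^{-1}+S)L/n\}.\tag{12}$$

For any adapted process $Z_h\in[0,1]$, telescoping the squares gives
$$\mathbb E\sum_h\mathrm{Var}_hZ_{h+1}\le\mathbb EZ_{H+1}^2+2\,\mathbb E\sum_h(Z_h-\mathbb E_hZ_{h+1})^+.$$
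For $Z=X$, the right side is at most $\gamma+3Q$. For $Z=Y$, it is at most $2Q$, because $Y_{H+1}=0$ and Bellman optimality gives $Y_h-\mathbb E_hY_{h+1}\le e_h$.

Summing (12) now gives
$$Q\le4\eta\gamma+(12\eta+\tfrac14)Q+\mathbb E\sum_h\zeta_h.$$
Since $\eta\le1/64$, we get $\Delta_k\le Q\le8\eta_k\gamma+2\,\mathbb E\sum_h\zeta_h$. Sum over $k$, using (8) and $\eta_k^{-1}\le64(1+\sqrt{\gamma K/(SA)})$. ∎

**Proof of Theorem 7(a).** The choice $b=0$ is always feasible, since $\ell_0\le\kappa/2$. Also, $\mathrm e_\kappa(F)\ge b$ is equivalent to $F[\ell_b]\le\kappa/2$. Since $J^\downarrow\le J^\star$ on $\mathcal G_k$, we have $b_k\ge\rho^\star$ there.

The loss increases with $b$. So the conditional mean of $\ell_{\rho^\star}(R_k)$ is at most $\kappa/2+\Delta_k+\mathbf 1_{\mathcal G_k^c}$. Its conditional variance is at most its conditional mean. With $B=2+\mathbb E\sum_k\Delta_k$, it follows that
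$$\mathbb E\Big(\sum_k\ell_{\rho^\star}(R_k)-K\kappa/2\Big)^+\le B+\sqrt{K\kappa/2+B}.$$
Because $\ell_b$ increases in $b$ at rate at least $\kappa/2$, $\mathrm{Real}(K)$ is at most $2/\kappa$ times this positive part. Apply Lemma 13. ∎

**Proof of Theorem 7(b).** Comparison with $b=0$ gives $J_k^\downarrow(b_k)\le\tau$. On $\mathcal G_k$,
$$\rho^\star\le b_k-J_k^\downarrow(b_k)/\tau,\qquad\rho(F^{\pi_k})\ge b_k-F^{\pi_k}[\ell_{b_k}]/\tau.$$
So the episode's gap is at most $\Delta_k/\tau$. By Lemma 13, the mean gap over the first $N$ episodes is at most $B_N/K$. This step recovers the leading rate of Chen (2026). The committed policy has the same expected gap, which proves the bound on $\mathrm{Regret}$.

Let $\hat b\in[0,1]$ attain the CVaR of the committed policy. Then
$$K\,\mathrm{CVaR}_\tau(\widehat F_K)\ge\sum_k\big(\hat b-(\hat b-R_k)^+/\tau\big).$$
The first $N$ terms are each at least $-1/\tau$. Each later term has conditional mean equal to the committed policy's CVaR. Taking expectations gives the bound on $\mathrm{Real}$. ∎

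## E Proof of Theorem 8

We use the fact that a continuous, law-invariant, coherent $\rho$ does not increase under mean-preserving spreads (Föllmer and Schied, 2011, Section 4.5). In particular, $\rho(X)\le\mathbb EX$.

Suppose $\rho$ is quasi-concave. By scaling and translation, it is quasi-concave on all bounded laws. Call $X$ *acceptable* if $\rho(X)\ge0$, and define
$$\kappa=\sup\{\mathbb EX^-/\mathbb EX^+:\ X\text{ acceptable},\ \mathbb EX^+>0\}.$$
Since $\rho\le\mathbb E$, we have $\kappa\le1$. By continuity, a variable equal to $-1$ with small probability and to $1$ otherwise is acceptable. So $\kappa>0$.

Take an acceptable $X$ with ratio $r>0$. The variable $Y=\mathbb E[X\mid\mathbf 1\{X>0\}]$ is acceptable and has the same ratio. It takes two values, $a>0$ and $-b<0$.

Let $Z$ be bounded with $\mathbb EZ^-=r\,\mathbb EZ^+>0$. For large $m$, mix the law of $mY$, with weight $\mathbb EZ^+/(m\,\mathbb EY^+)$, and the point mass at $0$. This mixture is acceptable by homogeneity and quasi-concavity. It is also the law obtained from $Z$ by spreading negative values onto $\{-mb,0\}$ and positive values onto $\{0,ma\}$, preserving means. Hence $Z$ is acceptable.

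By monotonicity, every bounded $Z$ with $\mathbb EZ^-<\kappa\,\mathbb EZ^+$ is therefore acceptable. Conversely, every acceptable $Z$ has $\mathbb EZ^-\le\kappa\,\mathbb EZ^+$. Applying both statements to translates of a given variable shows that $\rho=\mathrm e_\kappa$. Section 3 showed that expectiles are quasi-concave.

Finally, suppose $\rho=\varphi(F[u])$. Then $\rho$ is quasi-concave, so $\rho=\mathrm e_\kappa$. The expectile is strictly monotone along mixtures of two distinct point masses, so $\varphi$ is strictly increasing on the range of $u$. Equality of values is therefore preserved by common mixing.

The laws $\mathrm{Ber}(1/2)$ and $\delta_{\kappa/(1+\kappa)}$ have the same expectile. Their equal mixtures with $\delta_1$ have expectiles $1-1/(1+3\kappa)$ and $1-1/(1+\kappa)^2$. For $\kappa\in(0,1]$ these agree only when $\kappa=1$, and $\mathrm e_1$ is the mean. ∎
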